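# A SHARP THRESHOLD FOR INFERRING TWO-DIMENSIONAL RANDOM GEOMETRIC GRAPHS OF SUPERLOGARITHMIC DEGREE FROM SMOOTH SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many smooth signals are needed to infer most edges of a random geometric graph. The graph has $p$ vertices at unobserved positions on the two-dimensional torus and average degree $d$, where $\log p\ll d\ll p$. The $n$ signals are Gaussian with covariance $L^++\sigma^2I$, where $L$ is the Laplacian and $\sigma^2d$ is bounded. Existing guarantees, which aim at exact recovery, require at least order $d^2\log p$ signals. We prove a sharp threshold at $n_*=d(1+\sigma^2d)$. With $(1-\varepsilon)n_*$ signals, every estimate with $O(pd)$ edges contains a vanishing fraction of the true edges. With $(1+\varepsilon)n_*$ signals, such an estimate can contain any prescribed fraction less than one. Recovery with $o(pd)$ false or missed edges is possible if and only if $n/d\to\infty$. When $d\ge\log^6p$, a polynomial-time estimator achieves this last guarantee and comes within a constant factor of the threshold.

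## 1. INTRODUCTION

Graph signal processing often starts by inferring a graph from signals that vary smoothly over it [1–3]. Rabbat [1] models the signals as Gaussian with covariance $L^++\sigma^2I$ and states an entrywise error bound for a thresholding estimator. On an unweighted graph of degree $d$, that bound falls below the weight of an edge only when $n\gtrsim d^2\log p$. The factor $d^2$ looks unavoidable, because an edge has partial correlation about $1/d$.

The larger experiment in [1] uses a random geometric graph with $d\approx25$. From 1500 signals, the estimator obtains a true positive rate of 0.96 and a false positive rate of 0.21. This raises the question of how far any estimator could improve on such graphs.

This paper answers the question asymptotically, on the torus, for $\log p\ll d\ll p$ and bounded $\sigma^2d$. Without noise, the threshold for a sparse estimate to contain most edges is exactly *one signal per neighbor*. This is far too few signals to test any single edge. Instead, the signals locate the vertices relative to one another, using information from every length scale.

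## 2. PROBLEM FORMULATION

Let $z_1,\dots,z_p$ be independent uniform points of $(\mathbb R/\mathbb Z)^2$. The graph $G=(V,E)$ joins two vertices by an edge of weight one if their positions are within distance $r$. Write $A$ for its adjacency matrix and $L$ for its Laplacian, and put $d=\pi r^2p$, so that $\mathbb E|E|\sim pd/2$.

Given the positions, we observe independent signals
$$x^{(1)},\dots,x^{(n)}\sim\mathcal N(0,L^++\sigma^2I).$$
Each is the sum of a field $\phi\sim\mathcal N(0,L^+)$ and white noise. The noiseless case $\sigma=0$ is allowed.

**Problem 1.** *Given the signals, $d$ and $\sigma$, but not the positions, estimate $E$.*

The true positive rate of an estimate $\hat E$ is $\mathrm{TPR}=\mathbb E|\hat E\cap E|/\mathbb E|E|$. We control false positives by limiting $|\hat E|$. Recovery is *almost exact* if $\mathbb E|\hat E\triangle E|=o(pd)$.

For $U\subseteq V$, let $H_U$ be the orthogonal projection onto zero-sum vectors supported on $U$. For matrices, $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_1$ are the Frobenius, nuclear and entrywise $\ell_1$ norms.

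## 3. EXISTING GUARANTEES AND RELATED MODELS

Kelner *et al.* [4] learn attractive Gaussian models without conditioning assumptions. For degree $d$ and partial correlations of order $1/d$, they use $O(d^2\log p)$ noiseless samples by exhaustive search, or $O(d^3\log d\log p)$ in polynomial time. Their results give exact recovery, which we do not claim. For Laplacians, there are also bounds in Frobenius norm [5] and in Stein loss [6]. We know of no earlier guarantee of almost exact recovery in Problem 1 from $o(d^2)$ signals.

The closest threshold result is due to Ding *et al.* [7]; see also [8]. They hide a ring lattice among independent edge observations and show that almost exact recovery needs information of order $(\log p)/d$ per edge. This analogy would suggest $n\asymp d\log p$ here. Our observations have long-range dependence, which turns out to remove the logarithm. Other related problems are covariance alignment [9] and geometric matching [10].

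Von Luxburg *et al.* [11] show that effective resistances in large geometric graphs depend, to first order, only on the degrees. Our threshold is determined by a second-order term.

## 4. A CLUSTERING ESTIMATOR

Put $n_*=d(1+\sigma^2d)$. The estimator has parameters $\alpha>1$ and $\eta,K,K'>0$. Take $n_0=\lceil\alpha n_*\rceil$ signals and represent vertex $v$ by
$$y_v=\frac d{\sqrt{n_0}}\big(x_v^{(1)},\dots,x_v^{(n_0)}\big).$$

1. **Denoise.** Compute an optimal $k$-means clustering of the $y_v$, with $k=\lceil1/(\eta r)\rceil^2$. Let $\hat\psi_v$ be the center of the cluster of $v$.

2. **Link.** Make each vertex a pivot independently with probability $1/d$. Using distances between the $\hat\psi_v$, assign each $v$ to its nearest pivot $w(v)$, and let $U_w$ consist of the $\lfloor Kd\rfloor$ vertices nearest to pivot $w$. Join $v$ to the other vertices of $U_{w(v)}$.

3. **Prune.** For each pivot $w$, let $U=U_w$ and $R=\{v\in U:w(v)=w\}$. Let $\hat\Sigma_U$ be the sample covariance of $H_Ux$ over the unused signals, and form
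$$M=dI-(\hat\Sigma_U-\sigma^2H_U)^+.$$
Project the $R\times U$ block of $M$, in Frobenius norm, onto the matrices with entries in $[0,1]$ and nuclear norm at most $K'd$. Keep the pairs whose entry exceeds $1/2$.

Step 1 minimizes the Laplacian quadratic form over unions of $k$ disjoint cliques, each weighted by the inverse of its size. Step 3 applies the inversion of [1] locally, and is needed only for almost exact recovery.

## 5. THEORETICAL GUARANTEES

All limits are as $p\to\infty$, under the following assumptions.

**A 1.** *The degree satisfies $d/\log p\to\infty$ and $d/p\to0$.*

**A 2.** *There is a constant $\nu$ with $\sigma^2d\le\nu$.*

Assumption A1 requires the radius to exceed the connectivity radius by a diverging factor. The field has variance about $1/d$ at each vertex, so A2 bounds the noise-to-signal ratio.

**Proposition 1.** *Let A1–A2 hold and $\limsup n/n_*<\beta<1$. Every estimator with $|\hat E|\le pd\,(p/d)^{1-\beta}$ has $\mathrm{TPR}\to0$.*

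**Proposition 2.** *Let A1–A2 hold and $\liminf n/n_*>1$. For every $\delta>0$ there are constants $\alpha,\eta,K$ such that Steps 1–2 return at most $Kpd$ edges and $\liminf\mathrm{TPR}\ge1-\delta$.*

**Proposition 3.** *Under A1–A2, almost exact recovery is possible if and only if $n/d\to\infty$.*

**Proposition 4.** *Let A1–A2 hold and $d\ge\log^6p$. There is $C_0=C_0(\nu)$ such that the guarantee of Proposition 2 can be achieved in polynomial time when $n\ge C_0d$. Almost exact recovery can be achieved in polynomial time when $n/d\to\infty$.*

Informally, shrinking the area in which a vertex may lie by a factor $e$ costs one nat. Each such scale adds variance $2/d^2$ to the local mean of the field. A vertex observes this mean through fluctuations of variance $1/d+\sigma^2$. The signals therefore supply $n/n_*$ nats per scale.

The proofs use several known ideas: comparison of discrete and continuous energies [12], the strong converse of channel coding [13], and truncated moment bounds for log-correlated fields [14]. The polynomial-time method draws on sequential decoding [15], projection before clustering [16], and the $k$-median relaxation [17].

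## 6. PROOFS

Constants $C$ and $O(\cdot)$ depend only on $\nu$ unless we say otherwise. "Whp" means with probability $1-o(1)$.

### 6.1. Geometry of the field

Let $\gamma=(\log p/d)^{1/5}$. Call the positions *regular* if every disc and axis-parallel square of area $a\ge\gamma^2r^2/16$ contains $(1\pm\gamma)pa$ points. Since $\gamma^4d/\log p\to\infty$, Chernoff bounds over a net of polynomial size show that this holds whp. We condition on regular positions, except in Sec. 6.2.

Let $J=\lceil2\log(1/r)\rceil=\log(p/d)+O(1)$. For $0\le j\le J$, let $B_j(v)$ be the set of vertices within distance $re^{j/2}$ of $z_v$. Thus $|B_j(v)|\asymp de^j$. Let $t_{uv}$ be the least $j\ge0$ with $u\in B_j(v)$, and let $t(W,W')$ be its average over $W\times W'$. Then
$$\begin{gathered}
t_{uw}\le\max(t_{uv},t_{vw})+2,\qquad t(W,W')\ge\log(|W|/d)-C,\\
t(B_j(v),w)=\max(j,t_{vw})+O(1).
\end{gathered}\tag{1}$$
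The first statement is the triangle inequality. The second holds because at most $Cde^i$ vertices $u$ have $t_{uw}\le i$. Together they give the third.

**Lemma 1.** *Divide the torus into square cells of side $h\in[\eta r/2,\eta r]$, where $\eta\le1/20$ is fixed. Let $P$ average a signal within each cell. For large $p$, the graph is connected and*
$$\operatorname{Cov}((I-P)\phi)\preceq(1+C\eta)d^{-1}I,\tag{2}$$
$$\begin{aligned}
d^2\operatorname{Var}\big((P\phi)_u-(P\phi)_w\big)&=(4+O(\gamma))t_{uw}+O_\eta(1),\\
d^2\operatorname{Var}\big((P\phi)_u\big)&=(2+O(\gamma))J+O_\eta(1).
\end{aligned}\tag{3}$$

*Proof.* Keep only the edges between cells, equal or distinct, that lie entirely within distance $r$ of each other. This subgraph is connected, and its Laplacian $L_0$ commutes with $P$. It multiplies a zero-sum vector supported on one cell by the size of that cell's closed neighborhood, which is at least $(1-\gamma)\pi(r-3h)^2p$. Since $L^+\preceq L_0^+$, (2) follows.

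For (3), divide the cells into subcells of side $h'\in[\gamma r/4,\gamma r]$. Both variances have the form
$$b^\top L^+b=\sup_f\,(2b^\top f-f^\top Lf),$$
where $b\perp\mathbf 1$ is constant on subcells. Let $\mu$ be the step function on the torus with the same subcell totals as $b$. Define
$$V_\rho=\sup_g\Big(2\int\mu g-\frac{p^2}2\iint_{|z-z'|\le\rho}(g(z)-g(z'))^2\Big).$$
Taking subcell means converts vectors $f$ to functions $g$, and conversely, while preserving the linear term. Jensen's inequality on each pair of subcells gives
$$(1+\gamma)^{-2}V_{r+3h'}\le b^\top L^+b\le(1-\gamma)^{-2}V_{r-3h'}.$$

The quadratic term in $V_\rho$ has Fourier multiplier $p^2\pi\rho^2(1-\Gamma(\rho\omega))$, where $\Gamma$ is the Fourier transform of the uniform law on the unit disc. Uniformly in $s\ne0$, we have $1/(1-\Gamma(s))=2/(\pi^2|s|^2)+O(1)$. Hence
$$d^2\,b^\top L^+b=(1+O(\gamma))\frac2\pi\sum_{\omega\in\mathbb Z^2\setminus0}\frac{|\hat\mu(\omega)|^2}{|\omega|^2}+O(r^2\|\mu\|_2^2).$$
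Here $r^2\|\mu\|_2^2=O_\eta(1)$, which also bounds the contribution of $|\omega|>1/r$.

For the first variance, put $z=z_u-z_w$. For $|\omega|\le1/r$,
$$|\hat\mu(\omega)|^2=2-2\cos(2\pi\omega\cdot z)+O(r|\omega|).$$
The error terms and the frequencies $|\omega|\le1/|z|$ contribute $O(1)$ to the sum. For the remaining cosines, sum by parts along the larger coordinate of $z$. Their partial sums are $O(1/|z|)$, and the variations of the weights along all lines total $O(|z|)$, so they too contribute $O(1)$. The sum is therefore $4\pi\log(1+|z|/r)+O(1)=2\pi t_{uw}+O(1)$.

For the second variance, $b$ is a cell average minus the global average. The latter corresponds to a bounded density $\mu_0$, so $|\hat\mu(\omega)|^2=1+O(r|\omega|+|\hat\mu_0(\omega)|)$. By Cauchy–Schwarz and Parseval, the sum is $\pi J+O(1)$. ∎

### 6.2. Lower bounds

Fix a vertex $v$ and reveal all other positions. Whp they are regular, so Lemma 1 applies to $G-v$, with Laplacian $L'$. If $z_v=z$, let $N_z$ be the neighborhood of $v$, and put $d_z=|N_z|$.

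For each signal, reveal $\phi'$, the field on $V\setminus v$ minus its mean there, and $\xi$, the observation $x_v$ minus the same mean. The signal modulo constants can be simulated from $(\phi',\xi)$ without knowing $z$. The signal's average over vertices is independent noise. It thus suffices to prove lower bounds for estimators given $(\phi',\xi)$.

By the Schur complement formula, this pair has the law $P_z$ given by
$$\phi'\sim\mathcal N\big(0,(L'+H_{N_z})^+\big),\qquad \xi\mid\phi'\sim\mathcal N(m_z,s_z^2).$$
Here $m_z$ is the mean of $\phi'$ on $N_z$, and $s_z^2=1/d_z+\sigma^2$.

Under covariance $L'^+$, split the field into its $P$ and $I-P$ parts, with $\eta=1/20$. Lemma 1 and the triangle inequality for standard deviations give
$$d^2\,\mathbb Em_z^2\le(2+o(1))J,\qquad d^2\,\mathbb E(m_z-m_{z'})^2\le C\quad\text{if }|z-z'|\le3r.\tag{4}$$
These bounds also hold under $P_z$, where the covariance is smaller.

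For a unit zero-sum vector $b$ supported on $N_z$, the same splitting gives $b^\top L'^+b\le C/d+C\|b\|_1^2/d^2\le C/d$. Thus, in coordinates where $L'$ is the identity,
$$H_{N_z}\text{ has }O(d)\text{ nonzero eigenvalues, each }O(1/d).\tag{5}$$

*Proof of Proposition 1.* Let $Q$ be the law under which $\phi'\sim\mathcal N(0,L'^+)$ and, independently, $\xi\sim\mathcal N(0,s^2)$, where $s^2=1/d+\sigma^2$. Consider $\log(dP_z/dQ)$ under $P_z$. By (5), its $\phi'$ part has mean and variance $O(1/d)$. Its $\xi$ part is
$$\log\frac s{s_z}-\frac{g^2}2+\frac{(m_z+s_zg)^2}{2s^2},$$
where $g$ is standard normal and independent of $\phi'$.

Since $\mathbb E(d_z-d)^2=O(d)$, whp $(s_z^2/s^2-1)^2\le\sqrt J/d$. By (4), the log-likelihood ratio of all $n$ signals then has mean at most $(n/n_*+o(1))J$ and variance $O(J)$. Choose $\limsup n/n_*<\beta_1<\beta_2<\beta$. By Chebyshev's inequality, the likelihood ratio is at most $e^{\beta_1J}$ whp.

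Only $o(p)$ vertices have more than $\ell=de^{(1-\beta_2)J}$ estimated neighbors, and they meet $o(pd)$ true edges in expectation. So we may assume that the list of $v$ has length at most $\ell$. Under $Q$, that list is independent of $z$ and contains at most $\ell d/p$ true neighbors on average. Under the true law, the average is therefore at most
$$e^{\beta_1J}\ell d/p+o(d)=o(d).$$
Summing over $v$ finishes the proof. ∎

*Proof of necessity in Proposition 3.* Suppose that $n/d$ is bounded along a subsequence. Pair $z$ with $z'=z+(3r,0)$, which is also uniform. With probability at least $1/2$, the other positions are regular and $(d_z-d_{z'})^2\le Cd$. Then (4) and (5) give $\mathrm{KL}(P_z\|P_{z'})=O(1/d)$.

The inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ [18, Lemma 2.6] shows that the two laws of the $n$ signals overlap by a positive constant. Since $N_z$ and $N_{z'}$ are disjoint, every estimator makes $\Omega(d)$ errors at $v$ in expectation. Sum over $v$. ∎

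### 6.3. An inequality for all clusters

Use the $k$ cells of side $h=k^{-1/2}$. Let $y$ be the matrix with rows $y_v$, and write $\psi=Py$ and $\zeta=y-\psi$. A subscript $W$ on $y$, $\psi$ or $\zeta$ denotes the mean of the rows in $W$.

By (2), the columns of $\zeta$ are independent with covariance at most $\tau I$, where $\tau=(1+C\eta)/\alpha$. By (3), A2 and chi-square concentration, whp
$$|\psi_u-\psi_w|^2=(4+O(\gamma))t_{uw}+O_\eta(1)\quad\text{for all }u,w.\tag{6}$$
The constants do not depend on $\alpha$. Polarization gives
$$\begin{aligned}
&\langle\psi_{W_1}-\psi_{W_2},\psi_{W_3}-\psi_{W_4}\rangle\\
&\qquad\approx2\big[t(W_1,W_4)+t(W_2,W_3)-t(W_1,W_3)-t(W_2,W_4)\big],
\end{aligned}\tag{7}$$
with error $O_\eta(1)$ plus $O(\gamma)$ times the largest of the four terms.

**Lemma 2.** *Fix $\alpha>1$, put $\theta=\alpha^{-1/2}$, and fix $\eta\le(1-\theta)^2/C$ with $C$ large enough. There are constants $\kappa,C_*>0$, depending on $\alpha,\eta,\nu$, such that the following holds whp. Some numbers $M_v\ge0$ with $\sum_vM_v\le C_*p$ satisfy*
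$$\kappa\sum_{v\in U}|\psi_v-c|^2\le\sum_{v\in U}\big(|y_v-c|^2-|\zeta_v|^2+M_v\big)+C_*d$$
*for all $U\subseteq V$ and all $c\in\mathbb R^{n_0}$.*

*Proof.* We allow $C_*$ to grow from line to line. Write $\zeta=\Omega+\Xi$, where $\Omega=\mathbb E[\zeta\mid\psi]$. Then $\Xi$ is independent of $\psi$, and both parts have covariance at most $\tau I$. The columns of $\Omega$ lie in a fixed space of dimension at most $k$, so whp $\|\Omega\|^2\le2\tau n_0k\le C_*p$. Condition on a value of $\psi$ for which this and (6) hold.

Let $a_v^j=\psi_v-\psi_{B_j(v)}$, and put
$$M_v'=\max_j\big(2|\langle\Xi_v,a_v^j\rangle|-\eta j\big).$$
Since $|a_v^j|^2\le C_*(1+j)$, summing Gaussian tails gives $\mathbb EM'_v\le C_*$. The sum $\sum_vM_v'$ is $C_*\sqrt{pJ}$-Lipschitz in $\Xi$, so it is at most $C_*p$ whp.

*Scales.* Fix $U$ of size $m\ge1$. For $v\in U$, let $j_v$ be the least $j$ with $|B_j(v)\cap U|\ge\eta m$. Define
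$$S=\sum_{v\in U}j_v,\qquad T=m\,t(U,U).$$
Fewer than $\eta m$ vertices $w\in U$ have $t_{vw}<j_v$. In particular, $(1-\eta)S\le T$.

Restrict all matrices to the rows in $U$. Write $H=H_U$ and $\Pi=I-H$, and let $a$ have rows $a_v^{j_v}$. Put $\Delta=\eta T+C_*(m+d+\|\Omega\|^2)$. By (1) and (7),
$$\begin{aligned}
\|H\psi\|^2&=2T+O(\Delta),\qquad \|a\|^2=2S+O(\Delta),\\
\langle a,H\psi\rangle&=\frac2m\sum_{v,w\in U}\min(j_v,t_{vw})+O(\Delta)=2S+O(\Delta),\\
\|\Pi a\|^2&\le\frac2m\sum_{v,w\in U}(j_v-t_{vw})_++O(\Delta)=O(\Delta).
\end{aligned}$$
The last line uses $t(B_{j_v}(v),B_{j_w}(w))\ge\max(j_w,t_{vw})-C$, which follows by applying the last part of (1) twice. Consequently $b=H(\psi-a)$ satisfies
$$\|b\|^2\le\|H\psi-a\|^2=2(T-S)+O(\Delta).$$

*Counting.* Scan the balls $B_{j_v}(v)$, $v\in U$, by increasing radius, and keep each one that is disjoint from those already kept. Their centers form a set $Z$ of size at most $1/\eta$. Every $v\in U$ has $t_{vw}\le j_v+2$ for some $w\in Z$. Therefore
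$$\sum_Ue^{-(1+\eta)S(U)}\le\sum_Z\prod_{v\in V}\Big(1+\sum_{w\in Z}e^{-(1+\eta)(t_{vw}-2)}\Big)\le e^{C_*d}.\tag{8}$$
Here we used $\sum_ve^{-(1+\eta)t_{vw}}\le C_*d$ and $\log p=o(d)$.

*Noise.* Raising the covariance of $\Xi$ to $\tau I$ can only increase the expectation of a convex function. Since $\Pi b=0$, taking $\lambda=\theta/(2\tau)$ gives
$$\mathbb E\exp\big(\lambda\|\Pi\Xi\|^2-2\lambda\langle\Xi,b\rangle\big)\le(1-\theta)^{-n_0/2}e^{\lambda\theta\|b\|^2}.$$
Note that $1/\lambda=2\theta(1+C\eta)$. By (8) and Markov's inequality, whp every $U$ satisfies
$$\|\Pi\Xi\|^2-2\langle\Xi,b\rangle\le\theta\|b\|^2+2\theta S+O(\Delta)\le2\theta T+O(\Delta).\tag{9}$$
The same argument with $b$ replaced by zero gives $\|\Pi\Xi\|^2\le CT+O(\Delta)$.

*Conclusion.* Expand
$$\|Hy\|^2-\|\zeta\|^2=\|H\psi\|^2+2\langle\zeta,H\psi\rangle-\|\Pi\zeta\|^2.$$
The terms involving $\Omega$ are $O(\Delta)$, by the inequality $2st\le\eta s^2+t^2/\eta$. In the remaining cross term, substitute $H\psi=b+a-\Pi a$ and use
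$$2|\langle\Xi,a\rangle|\le\eta S+\sum_{v\in U}M_v',\qquad 2|\langle\Xi,\Pi a\rangle|\le\sqrt\eta\,\|\Pi\Xi\|^2+\frac{\|\Pi a\|^2}{\sqrt\eta}.$$
Together with (9), this yields
$$\|Hy\|^2-\|\zeta\|^2\ge(2-2\theta-C\sqrt\eta)T-C_*(m+d+\|\Omega\|^2)-\sum_{v\in U}M_v'.$$
The coefficient of $T$ is at least $1-\theta$. Finally,
$$\begin{aligned}
\sum_{v\in U}|y_v-c|^2&=\|Hy\|^2+m|y_U-c|^2,\\
\sum_{v\in U}|\psi_v-c|^2&\le\|H\psi\|^2+2\|\Pi\zeta\|^2+2m|y_U-c|^2\\
&\le CT+O(\Delta)+2m|y_U-c|^2.
\end{aligned}$$
Take $\kappa=(1-\theta)/C$ and $M_v=M'_v+C_*(1+|\Omega_v|^2)$. ∎

### 6.4. From clusters to edges

In this subsection, constants may also depend on $\alpha$ and $\eta$.

*Proof of Proposition 2.* Choose $1<\alpha<\liminf n/n_*$, and $\eta$ as in Lemma 2. The partition into cells has $k$-means cost $\|\zeta\|^2$, so the optimal cost is no larger. Summing Lemma 2 over the optimal clusters gives, whp,
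$$\|\hat\psi-\psi\|^2\le Cp.\tag{10}$$

Fix a large integer $j$, and call $v$ *good* if $|\hat\psi_v-\psi_v|^2\le j$. By (10) and double counting, all but $Cp/j$ vertices $v$ are good and have at least half of $B_j(v)$ good. For such a vertex, $B_j(v)$ contains a good pivot except with probability $\exp(-e^j/C)$.

When it does, (6) shows that $v$ and all its good neighbors lie within $C\sqrt j$ of $w(v)$ in the embedding $\hat\psi$. They all belong to $U_{w(v)}$ unless $v$ is *crowded*, meaning that more than $Kd$ vertices lie within $2C\sqrt j$ of it.

By (6), any ball of radius $2C\sqrt j$ contains at most $e^{C'j}d$ good vertices. Double counting shows that at most $e^{C'j}p/K$ good vertices are crowded.

Choose $j$ and then $K$ large. The expected number of ordered adjacent pairs $(v,u)$ with $\{v,u\}\not\subseteq U_{w(v)}$ is then at most $\delta pd/2+o(pd)$. ∎

*Proof of sufficiency in Proposition 3.* Fix a small $\delta$ and run Steps 1–2 as above. There remain $n'\gg d$ signals, independent of the sets $U$ given the positions.

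The covariance of $H_U\phi$ is $L_U^+$, where $L_U$ is the Schur complement
$$L_U=D_U-A_{UU}-F_U,\qquad F_U=A_{UU^c}(L_{U^cU^c})^{-1}A_{U^cU}.$$
The diagonal degree matrix $D_U$ has entries $(1+o(1))d$. The matrix $F_U$ is entrywise nonnegative. Since $L_U\mathbf 1=0$, its row sum at $v$ is the number of neighbors of $v$ outside $U$.

The sample covariance of $n'\ge m$ Gaussian vectors in dimension at most $m$ has relative spectral error $O(\sqrt{m/n'})$ with probability at least $1-2e^{-m}$ [19, Theorem 4.6.1]. Moreover, $L_U\preceq3dI$, so $\sigma^2H_U\preceq3\nu L_U^+$. Hence whp, uniformly over pivots,
$$M=A_{UU}+F_U+N,\qquad\|N\|_{\rm op}=o(d).$$

Take a grid of side about $\delta r$, and let $A'_{vu}$ indicate that the cell centers of $v$ and $u$ are within distance $r$. Regularity gives $\|A-A'\|_1\le C\delta pd$. Each entry of $A'$ is the inner product of a cell indicator with a vector of norm at most $C/\delta$. Thus every $R\times U$ block has nuclear norm at most $K'd$, where $K'=CK/\delta$.

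On each block, the projection $\hat M$ therefore satisfies
$$\|\hat M-A'\|^2\le\langle\hat M-A',M-A'\rangle\le\|A-A'\|_1+\|F_U\|_1+2K'd\,\|N\|_{\rm op},$$
with all matrices restricted to that block. Whp there are $O(p/d)$ blocks, and their row sets are disjoint. The terms $\|F_U\|_1$ count pairs missed in Step 2. Summing and rounding gives $\mathbb E|\hat E\triangle E|\le(C\delta+o(1))pd$. Let $\delta\to0$ sufficiently slowly. ∎

### 6.5. Polynomial time

Assume $d\ge\log^6p$. Then $\gamma J=O(1)$, so the errors in (6) and (7) are $O_\eta(1)$. Fix one $\eta$ that is valid in Lemma 2 for all $\alpha\ge4$.

**Lemma 3.** *For a sufficiently large constant $\alpha$, one can compute in polynomial time a list $\mathcal K\subset\mathbb R^{n_0}$ that whp contains a point within $O(1)$ of every $\psi_v$.*

*Proof.* We choose constants $\rho$, $\Lambda$ and $\alpha$, in that order. Put $g_j=1+e^{-j}\log J$ and $q_j=\lceil C_\Lambda^2g_j^2\rceil$, where $C_\Lambda$ is large enough in terms of $\Lambda$.

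*The search.* We grow sequences $c_J,\dots,c_0$, starting from $c_J=y_V=\psi_V$. Given $c_J,\dots,c_j$ with $j\ge1$, let $U$ be the set of vertices $u$ that pass all the tests
$$|y_u-c_j|\le|y_u-c_{j+\ell}|,\qquad\ell\in\{\Lambda,2\Lambda,4\Lambda,\dots\},\quad j+\ell\le J.$$
Abandon the branch if $U$ is empty. Otherwise, let $Y$ have rows $y_u-c_j$, $u\in U$. Take a 1-net of the ball of radius $2\rho$ in the span of its top $2q_j$ right singular vectors. Branch over all choices of $c_{j-1}-c_j$ in this net.

Let $\mathcal K$ contain all the endpoints $c_0$. A scaled integer lattice gives nets of size $e^{O(q_j)}$. Since $\sum_jq_j=O_\Lambda(J)$, the search takes polynomial time.

*A noise bound.* Fix $v$, and write $B_j=B_j(v)$ and $D_j(W)=\sum_{u\in W}(t_{uv}-j)_+$. Let $\zeta[W]$ be the submatrix of rows in $W$, and let $s_q$ denote the $q$th singular value. Whp, for all $v,j,q,W$,
$$s_q(\zeta[W])^2\le Cde^j+\frac C\alpha\Big(|W|+\frac{D_j(W)}q\Big).\tag{11}$$
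Indeed, $(s_1^2+\dots+s_q^2)^{1/2}$ is convex and 1-Lipschitz, with mean at most $\sqrt{q\tau}(\sqrt{n_0}+\sqrt{|W|})$. Also,
$$\sum_We^{-2D_j(W)}=\prod_u\big(1+e^{-2(t_{uv}-j)_+}\big)\le e^{Cde^j}.$$
Gaussian concentration and a union bound give (11). We will also use $|\zeta_W|^2\le s_1(\zeta[W])^2/|W|$.

We show by induction that some branch has $|c_i-\psi_{B_i}|\le\rho$ for all $i$. Suppose that this holds for $i\ge j$. By (7), $|\psi_{B_j}-\psi_{B_{j+\ell}}|^2=2\ell+O(1)$. For large $\Lambda$, every test thus has $\ell\le|c_j-c_{j+\ell}|^2\le3\ell$. Each test defines a half-space, so passing and failing are both preserved by averaging. In the next two steps, $C$ may depend on $\rho$.

*Most nearby vertices pass.* Let $W\subseteq B_{j-1}$ be the set failing test $\ell$, if it is nonempty. By (1), (7) and (11),
$$\ell/4\le|y_W-c_j|^2\le C+Cde^j/|W|.$$
Hence $|W|\le Cde^j/\ell$. Summing over $\ell$ shows that $U$ contains at least half of $B_{j-1}$ when $\Lambda$ is large.

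*Few distant vertices pass.* Let $W=\{u\in U:\ell\le t_{uv}-j<2\ell\}$ be nonempty. Put $i=j+\ell$, $j'=(j-\ell)_+$ and $f=de^{j'}/|W|$. By (1), (7), and (11) at level $j'$,
$$\begin{gathered}
\langle\psi_W-\psi_{B_i},\psi_{B_j}-\psi_{B_i}\rangle=O(1),\\
|\psi_W-\psi_{B_i}|^2\le C(\ell+f),\qquad|\zeta_W|^2\le C(f+\ell/\alpha).
\end{gathered}$$
Since $y_W$ passes test $\ell$,
$$\ell/2\le\langle y_W-c_i,c_j-c_i\rangle\le C\sqrt\ell\,\big(1+\sqrt f+\sqrt{\ell/\alpha}\big).$$
For large $\Lambda$ and $\alpha$, this forces $|W|\le Cde^{(j-\ell)_+}/\ell$. Sum over the $O(\log J)$ tests and add the vertices with $t_{uv}<j+\Lambda$. We obtain
$$|U|=O_\Lambda(de^j),\qquad D_j(U)=O_\Lambda(g_jde^j).\tag{12}$$

*The net contains a good continuation.* Let $F$ have rows $\psi_u-\psi_{B_j}$, $u\in U$, and put $\ell_u=(t_{uv}-j)_+$. By (7), $(FF^\top)_{uw}=2(\ell_u+\ell_w+j-t_{uw})+O(1)$. The first part of (1) then gives
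$$|(FF^\top)_{uw}|\le C\big(1+\min(\ell_u,\ell_w)+(j-t_{uw})_+\big).$$
Now $\min(\ell_u,\ell_w)^2\le\ell_u\ell_w$ and $\sum_w(j-t_{uw})_+^2\le Cde^j$. By (12), $\|FF^\top\|\le C_\Lambda g_jde^j$, so $s_{q_j}(F)^2\le de^j$.

For large $\alpha$, (11) and (12) give $s_{q_j}(\zeta[U])^2\le Cde^j$. Since $Y-F-\zeta[U]$ has rank at most one, Weyl's inequality yields $s_{2q_j}(Y)^2\le Cde^j$. Crucially, this last constant does not depend on $\rho$ or $\Lambda$.

Take $W=U\cap B_{j-1}$, so that $|W|\ge de^j/C$. By (1), (7) and (11), $y_W$ is within a constant $C_1$ of both $\psi_{B_j}$ and $\psi_{B_{j-1}}$. The vector $y_W-c_j=Y^\top\mathbf 1_W/|W|$ is within $s_{2q_j}(Y)/\sqrt{|W|}\le C_2$ of the chosen span. Neither constant depends on $\rho$, $\Lambda$ or $\alpha$.

Set $\rho=C_1+C_2+1$. Then $|y_W-c_j|\le2\rho$, and some branch has $|c_{j-1}-\psi_{B_{j-1}}|\le\rho$. This completes the induction. Finally, $|\psi_{B_0}-\psi_v|=O(1)$ by (6). ∎

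*Proof of Proposition 4.* Replace Step 1 by the linear program
$$\begin{array}{ll}
\text{minimize}&\sum_{v}\sum_{c\in\mathcal K}f_{vc}|y_v-c|^2\\
\text{subject to}&\sum_cf_{vc}=1,\quad0\le f_{vc}\le o_c,\quad\sum_co_c\le k,
\end{array}$$
and set $\hat\psi_v=\sum_cf_{vc}c$. Assigning each cell to its candidate from Lemma 3 costs $\|\zeta\|^2+O(p)$, because $\psi$ consists of the cell means of $y$.

Apply Lemma 2 to $c$ and the set $\{v:f_{vc}>s\}$. Integrate over $s\in[0,o_c]$ and sum over $c$. This gives $\sum_{v,c}f_{vc}|\psi_v-c|^2=O(p)$, and Jensen's inequality yields (10).

Sec. 6.4 uses Step 1 only through (10). Steps 2–3 consist of sorting, matrix inversion and convex projection, which take polynomial time for any $K$ and $K'$. ∎

## 7. DISCUSSION

Under A1–A2, a sparse estimate of a random geometric graph on the two-dimensional torus passes from containing almost no true edges to containing most of them at $n=d(1+\sigma^2d)$. Proposition 1 limits every possible refinement of the estimator in [1] on these graphs. The matching estimator minimizes the Laplacian quadratic form over a family of sparse graphs, which agrees with the suggestion in [1] to combine smoothness with sparsity.

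The results are asymptotic, and they do not cover the exact setting of the experiment in [1], which uses the unit square and $d=\pi\log p$. They also leave open whether polynomial time suffices between $n_*$ and $C_0d$. Our polynomial has a large exponent, so a practical estimator that uses $O(d)$ signals remains to be found.
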